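\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\ermS}{\mathrm{S}}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}

\title{Target Sample Complexity of Kernelized Stein Discrepancy\\
for Well-Conditioned Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernelized Stein discrepancy (KSD) has been proposed as a transfer loss for domain adaptation with scarce target data, with the target score supplied by a fitted Gaussian mixture.
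We determine how many target samples are needed to estimate this loss in the worst case.
Let the target be a mixture of a fixed number $k\ge2$ of Gaussians in $\R^d$, with weights bounded below and covariance eigenvalues of constant order.
Let the component means and the source have norm $O(\sqrt d)$, and use the RBF kernel with bandwidth $\sqrt d$.
Then $\Theta(d^{4k-6})$ target samples are necessary and sufficient to estimate KSD to within a small fixed fraction of its range.
For $k\ge3$ and sources that contain additive standard Gaussian noise, the answer is $\Theta(d^{2k-3})$.
The lower bounds hold for every estimator, even with a known Gaussian source and diagonal covariances.
By comparison, $\widetilde O(d^2)$ samples suffice to learn the whole target in total variation.
If the weights are not bounded below, or the target is a variational autoencoder with a $1$-Lipschitz decoder, then $e^{\Omega(d)}$ samples are necessary.
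\end{abstract}

\section{Introduction}\label{sec:intro}

Unsupervised domain adaptation (UDA) trains a predictor on labeled source data and deploys it on a target domain where labels are unavailable.
Many methods penalize an estimated distance between the two feature distributions, so the number of target samples that the estimate needs is a basic property of the distance.
For maximum mean discrepancy (MMD) with a bounded kernel, this number does not depend on the dimension \cite{gretton}.

Von Seeger, Zou and Lerman \cite{source} proposed kernelized Stein discrepancy (KSD) for problems with few target samples.
KSD requires the score of the target, which they obtain by fitting a Gaussian, a Gaussian mixture model (GMM) or a variational autoencoder (VAE).
With $n$ source samples and $m$ target samples, they prove the rate $O(n^{-1/2}+m^{-1/2})$ for a fixed pair of distributions, a regular M-estimator and sufficiently large samples.
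They leave the GMM and VAE cases open, and they ask what a more flexible target model costs at small sample sizes.
Their mixtures have $4$ to $16$ components and diagonal covariances, and are fitted in dimension at least $256$ from as few as $32$ samples.

The difficulty is that the score is learned where the target has mass and is evaluated where the source has mass.
A shift of one standard deviation per coordinate puts these regions at distance $\sqrt d$.
At that distance, a change in the mixture that is almost invisible in the target sample can change which component controls the score.

In this work, we find the order of the resulting cost.
Fix $k\ge2$ and consider $k$-component targets with weights bounded below and covariance eigenvalues of constant order.
Let the component means and the source have norm of order at most $\sqrt d$, and take RBF bandwidth $\sqrt d$.
Then the number of target samples needed for a small constant normalized error is
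\[
\Theta(d^{4k-6}),
\]
with no logarithmic gap.
For $k\ge3$ and sources with additive standard Gaussian noise, it is $\Theta(d^{2k-3})$.
For four components these orders are $d^{10}$ and $d^5$, although the model has only $O(d^2)$ parameters.
Both are cases of one formula, Corollary~\ref{cor:main}, which also covers larger shifts and intermediate noise levels.
For GMMs without a lower bound on the weights, and for VAEs, we give an exponential lower bound.

These results are compatible with the pointwise theorem of \cite{source}.
They determine how large $m$ must be before any version of it that is uniform over these mixtures can guarantee a small error.

\subsection{Related work}

\paragraph{Domain adaptation}
Bounds on the target error in terms of a distance between domains \cite{bendavid} motivate feature alignment, for example with MMD \cite{long}.
The Stein transfer loss and the estimation problem studied here come from \cite{source}.
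We study the accuracy of the estimated loss, and not the accuracy of a classifier trained with it.

\paragraph{Stein discrepancy}
KSD was introduced in \cite{chwialkowski,gorham,liu}.
When the target score is known, its minimax estimation rate is $n^{-1/2}$ \cite{cribeiro,cribeiro2}, and Gogolashvili \cite{gogolashvili} identifies the spectral quantity that governs the constant.
These bounds concern the source sample.
Xu and Reinert \cite{xu} use estimated scores in Stein tests.
Recent work gives minimax rates for mixture scores \cite{mixscore} and separates learning a distribution from learning its score \cite{easier}, with the error measured under the distribution being learned.
Wenliang and Kanagawa \cite{wenliang} showed that scores are insensitive to the weights of isolated components, and Theorem~\ref{thm:exp} is a short application of their observation.
We know of no earlier sharp bound on the target sample size for KSD with mixture targets.

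\paragraph{Gaussian mixtures}
A $k$-component mixture can be learned to constant total variation error from $\widetilde O(kd^2)$ samples \cite{ashtiani}.
Its parameters are harder to estimate, and moment matching is the standard source of lower bounds \cite{hardt,heinrich,moitra,wu}.
Wu and Yang \cite{wu} note that scale mixtures require $4k-2$ moments, and Heinrich and Kahn \cite{heinrich} show that rates improve when the components form separated groups.
With unequal covariances, the minimax Wasserstein rate $m^{-1/(8k-4)}$ and separation-dependent refinements were obtained recently \cite{separation}; see also \cite{wasserstein}, and \cite{hardt} for $k=2$.

Proposition~\ref{prop:stable} is an inverse bound of this kind, and we claim no novelty for its exponents.
We prove it because we need constants that are independent of the dimension and of the size of the means.
The proof uses the zero count and the projection method of Kalai, Moitra and Valiant \cite{kalai}, and the differential operators of Liu and Moitra \cite{liumoitra}.
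Our contributions are a construction that turns a very small parameter ambiguity into a constant normalized error in KSD, and an estimator that matches it without an extra factor of the dimension.

\subsection{Outline}

\S\ref{sec:prelim} defines the problem and \S\ref{sec:estimator} describes the estimator.
\S\ref{sec:lower} proves the lower bounds.
\S\ref{sec:stable} proves the inverse bound, which is used for the upper bound in \S\ref{sec:upper}.
\S\ref{sec:discussion} discusses consequences and limitations.

\section{Method}

\subsection{Preliminaries}\label{sec:prelim}

Let $K(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ be the RBF kernel on $\R^d$, with bandwidth $\sigma\ge1$.
For a vector field $s$, put
\[
u_s(x,x')=s(x)^\T s(x')K+s(x)^\T\nabla_{x'}K+s(x')^\T\nabla_xK+\tr(\nabla_x\nabla_{x'}K).
\]

\begin{definition}[KSD]
For a source $p$ and a target $q$ with score $s_q=\nabla\log q$, let
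$\ermS(p,q)=\E\,u_{s_q}(X,X')$, where $X,X'\sim p$ are independent.
As in \cite{liu,source}, no square root is taken.
\end{definition}

\begin{assumption}\label{ass}
Let $k\ge2$, $0<w\le1/(2k)$, $\kappa\ge2$, $\Delta\ge\sqrt d$ and $\tau\in[0,1]$.
The target belongs to the class $\gQ$ of mixtures
\[
q=\sum_{j=1}^kw_j\,\gN(\mu_j,\Sigma_j),\qquad
w_j\ge w,\quad|\mu_j|\le\Delta,\quad I\preceq\Sigma_j\preceq\kappa I .
\]
The source belongs to the class $\gP_\tau$ of laws of $X=Z+\tau G$, where $G\sim\gN(0,I)$ is independent of $Z$ and $\E|X|^2\le2\Delta^2$.
\end{assumption}

Thus $\Delta$ bounds the domain shift, $\tau$ is the noise level in the source, and $\gP_0$ imposes only a second moment bound.
Components may coincide.
We call $\theta_j=(\mu_j,\Sigma_j)$ the \emph{atoms} of $q$.

For a point $x$ and $\theta=(\mu,\Sigma)$, write
\[
h(\theta)=\Sigma^{-1}(x-\mu),\qquad
\ell(\theta)=-\tfrac12(x-\mu)^\T\Sigma^{-1}(x-\mu)-\tfrac12\log\det\Sigma .
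\]
Then
\begin{equation}\label{eq:score}
s_q(x)=-\sum_j\gamma_jh(\theta_j),\qquad\gamma_j\propto w_je^{\ell(\theta_j)},
\end{equation}
where the \emph{responsibilities} $\gamma_j$ sum to one.
In particular, $|s_q(x)|\le|x|+\Delta$.
Since $K\le1$, $|\nabla_xK|\le1$ and $|\tr(\nabla_x\nabla_{x'}K)|\le d$, we have
\begin{equation}\label{eq:second}
\E\,u_{s_q}(X,X')^2\le C\Delta^4
\end{equation}
for an absolute constant $C$.
So KSD is at most of order $\Delta^2$, and we use the normalized risk
\[
\gR(n,m)=\inf_{\widehat\ermS}\ \sup_{p\in\gP_\tau,\ q\in\gQ}\ \Delta^{-2}\,\E\bigl|\widehat\ermS-\ermS(p,q)\bigr| .
\]
The infimum is over all estimators, possibly randomized, based on $n$ independent draws from $p$ and $m$ independent draws from $q$.
Our bounds are expressed through
\[
b=\max\{1,\tau\Delta\},\qquad\Lambda=\Delta^2/b\in[\Delta,\Delta^2].
\]

For a nonzero subspace $V\subseteq\R^d$, define
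\begin{align*}
\|q-q'\|_V&=\sup_{\omega\in V,\ t\in\R}\bigl|(q-q')\{x:\omega^\T x\le t\}\bigr|,\\
\rho_V(\theta,\theta')&=\max_{\omega\in V,\ |\omega|=1}\ \max\bigl\{|\omega^\T(\mu-\mu')|,\ |\omega^\T(\Sigma-\Sigma')\omega|^{1/2}\bigr\}.
\end{align*}
Both are pseudometrics.
We write $\rho=\rho_{\R^d}$, so that $\rho_V\le\rho$.
For atoms allowed by Assumption~\ref{ass},
\begin{equation}\label{eq:lip}
|h(\theta)-h(\theta')|\le\rho(\theta,\theta')+\rho(\theta,\theta')^2(|x|+\Delta).
\end{equation}

In a finite list of atoms, a set $J$ of indices is \emph{$\eta$-isolated} if every atom in $J$ is at distance at least $\eta$ from every atom outside $J$.
The \emph{$\eta$-groups} are the connected components of the graph that joins atoms at distance less than $\eta$.
In a list of $N$ atoms, each $\eta$-group is $\eta$-isolated and has diameter less than $N\eta$.

We use three published facts, in which $C$ is an absolute constant.
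\begin{itemize}
\item[(F1)] A nontrivial linear combination of $N$ univariate Gaussian densities with distinct variances has at most $2N-2$ zeros \cite{kalai}.
By perturbation, any real combination of $N$ Gaussian densities, and any pointwise limit of such combinations, has at most $2N-2$ sign changes.
\item[(F2)] The empirical measure $q_m$ of $m$ draws from $q$ satisfies $\E\|q_m-q\|_V\le C\sqrt{\dim V/m}$.
This is the VC inequality \cite[Theorem~8.3.23]{vershynin}, applied to half-spaces.
\item[(F3)] If $P$ is a nonzero polynomial of degree at most two and $G$ is standard Gaussian in any dimension, then $\Prob\{|P(G)|\le t\,(\E P(G)^2)^{1/2}\}\le C\sqrt t$ for all $t>0$ \cite{carbery}.
\end{itemize}

\subsection{Methodology}\label{sec:estimator}

A single fit of the mixture must be accurate in all directions at once, and (F2) charges a factor $d$ in the sample size for this.
At a given point, however, the responsibilities depend to first order on only a few directions.
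Our estimator finds these directions with a pilot fit and then refits the mixture along them.

A \emph{$V$-fit} to a sample is an element of $\gQ$ whose $\|\cdot\|_V$-distance to the empirical measure is within $1/m$ of the infimum.
For measurability, we take the first such element in a fixed countable dense subset of $\gQ$, and we break all other ties by fixed measurable rules.

Split the target sample into two halves.
Let $\bar q$ be an $\R^d$-fit to the first half, with atoms $\bar\theta_a=(\bar\mu_a,\bar\Sigma_a)$.
Draw $g$ uniformly from $\{-1,1\}^d$ and put $g_a=\bar\Sigma_a^{-1/2}g$.
At each point $x$, proceed as follows.
\begin{enumerate}
\item Put $\bar h_a=h(\bar\theta_a)$.
Let $V$ be spanned by all $\bar h_a$, all $g_a$, and one unit vector attaining $\rho(\bar\theta_a,\bar\theta_{a'})$ for each pair $a,a'$.
Then $\dim V\le2k+k^2$, and $\rho_V=\rho$ on pairs of pilot atoms.
\item Let $\hat q$ be a $V$-fit to the second half, with weights $\hat w_i$ and atoms $\hat\theta_i$.
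Let $\bar\theta_{a(i)}$ be a pilot atom nearest to $\hat\theta_i$ in $\rho_V$.
\item For $\theta=(\mu,\Sigma)$, define the linearized log-likelihood
\begin{equation}\label{eq:lin}
L_a(\theta)=-\bar h_a^\T(x-\mu)+\tfrac12\bar h_a^\T\Sigma\bar h_a-\tfrac12\log\det\bar\Sigma_a-\tfrac12g_a^\T(\Sigma-\bar\Sigma_a)g_a .
\end{equation}
Set $\hat\ell_i=L_{a(i)}(\hat\theta_i)$ and
\[
\hat s(x)=-\sum_i\hat\gamma_i\bar h_{a(i)},\qquad\hat\gamma_i\propto\hat w_ie^{\hat\ell_i},\quad\sum_i\hat\gamma_i=1 .
\]
\end{enumerate}
The last term in \eqref{eq:lin} is Hutchinson's randomized trace \cite{hutchinson}.
Because of it, $L_a(\theta)$ depends on $\theta$ only through the projection of $\gN(\mu,\Sigma)$ onto $V$.
Given the source sample $X_1,\dots,X_n$, the estimate of KSD is
\begin{equation}\label{eq:est}
\widehat\ermS=\frac1{n(n-1)}\sum_{i\ne j}u_{\hat s}(X_i,X_j).
\end{equation}
It does not use $\tau$.

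\subsection{Bounds on target sample size}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Under Assumption~\ref{ass}, if $\sigma\ge\max\{1,\tau\sqrt d\}$ and
\[
1\le m\le\bigl(c\Lambda/k^2\bigr)^{4k-6},
\]
then $\gR(n,m)\ge1/16$ for every $n$.
The bound holds for one known Gaussian source and two targets with diagonal covariances.
\end{theorem}

The construction places $k-1$ components at the origin, with variances that differ by order $\delta$.
Two such clusters can be at $\chi^2$-divergence of order $\delta^{4k-6}$, while their log-densities at distance $\Delta$ differ by order $\delta\Delta^2$ for fixed $k$.
The last component is common to both targets, and its density on the source lies between the densities of the two clusters.
It therefore controls the score under one target and is negligible under the other.

\begin{proof}
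\emph{Step 1: reduction to two targets.}
Let $\tau_0=b/\Delta=\max\{1/\Delta,\tau\}\le1$ and $p_0=\gN(\Delta e_1,\tau_0^2I)\in\gP_\tau$.
Write $X=\Delta e_1+\tau_0G$.
In this subsection, $X_1$ denotes the first coordinate of $X$.
Since $\tau_0^2d\le\sigma^2$, Jensen's inequality gives $\E K(X,X')\ge e^{-1}$.

Our targets $q_\pm$ are products of a univariate density, with score $r_\pm$, and $\gN(0,I_{d-1})$.
For such targets,
\begin{equation}\label{eq:gap}
\begin{split}
\ermS(p_0,q_+)-\ermS(p_0,q_-)
={}&\E\bigl[K(X,X')\bigl(r_+(X_1)r_+(X_1')-r_-(X_1)r_-(X_1')\bigr)\bigr]\\
&+2\,\E\bigl[(r_+-r_-)(X_1)\,\partial_{x_1'}K(X,X')\bigr].
\end{split}
\end{equation}
Suppose that $q_+^{\otimes m}$ and $q_-^{\otimes m}$ are within $1/4$ in total variation.
By Le Cam's two-point inequality, every estimator then has expected error at least
\begin{equation}\label{eq:lecam}
\tfrac38\,|\ermS(p_0,q_+)-\ermS(p_0,q_-)|
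\end{equation}
under one of the two targets, whatever the value of $n$.

\emph{Step 2: the targets.}
Let $A\ge2$ be a large absolute constant and $\delta_0\le1/100$ a small one, both fixed in Step 4.
Put
\[
c=\delta_0/(4A),\qquad N=2k-3,\qquad\delta=AN^2/\Lambda .
\]
Then $c\Lambda/k^2\le\delta_0/\delta$, so the hypothesis on $m$ gives $\delta\le\delta_0$ and $m\le(100\delta)^{-2N}$.
Also $\delta\Delta^2=AN^2b\ge Ab\ge1$.

Let $\phi_{\mu,v}$ be the density of $\gN(\mu,v)$ and let $\phi=\phi_{0,1}$.
Put $\psi_z(x)=\sqrt{1-z}\,e^{zx^2/2}$, so that $\psi_z\phi=\phi_{0,1/(1-z)}$.
With $y_j=\cos(2\pi j/N)$, define
\[
f_\pm=\frac1{N+1}\sum_{j=0}^{N-1}\psi_{\delta(1\pm y_j)}\,\phi,\qquad
f_*=\frac{\phi_{\mu,2}}{N+1},
\]
where $\mu<\Delta$ is determined by
\begin{equation}\label{eq:mu}
(\Delta-\mu)^2=2\Delta^2-4\delta\Delta^2+Ab-2\log2=2\Delta^2(1+O(\delta)).
\end{equation}
All implied constants in this proof are absolute.
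Let the first marginal of $q_\pm$ be $f_\pm+f_*$.
The $y_j$ take $k-1$ distinct values, so each target has $k$ components.
Their weights are at least $1/(2k-2)$, their variances lie in $[1,2]$, and $|\mu|\le\Delta$ for small $\delta_0$.
Hence $q_\pm\in\gQ$.

\emph{Step 3: the targets are close.}
The map $z\mapsto\psi_z\in L^2(\phi)$ is analytic for complex $|z|<1/2$.
For $|z|\le1/4$,
\[
\|\psi_z\|^2=|1-z|\,(1-2\operatorname{Re}z)^{-1/2}\le2 .
\]
By Cauchy's estimate, its $l$th Taylor coefficient at $\delta$ has norm at most $\sqrt2\,8^l$.
For odd $l<N$, the function $\cos^l$ is a trigonometric polynomial of degree less than $N$ with mean zero, so $\sum_jy_j^l=0$.
Even powers cancel in $f_+-f_-$.
Therefore
\[
\bigl\|(f_+-f_-)/\phi\bigr\|_{L^2(\phi)}
\le\frac N{N+1}\,2\sqrt2\sum_{l\ge N,\ l\text{ odd}}(8\delta)^l
\le\frac{4N}{N+1}(8\delta)^N .
\]
Since $f_-\ge\frac N{N+1}\sqrt{1-2\delta}\,\phi$, we obtain $\chi^2(q_+\|q_-)\le18(8\delta)^{2N}$.
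The Kullback--Leibler divergence between the $m$-fold products is thus at most $18(0.08)^2<1/8$.
By Pinsker's inequality, they are within $1/4$ in total variation.

\emph{Step 4: the discrepancies are far apart.}
Consider $x$ with $|x-\Delta|\le Ab/(8\Delta)$.
For $x=X_1$ this is the event $|G_1|\le A/8$.
On this interval, $x=\Delta(1+O(\delta))$ and $x^2\ge\Delta^2/2$.
Put $H(x)=\phi(x)e^{\delta x^2}/(N+1)$.
The term $j=0$ gives $f_+\ge H/2$.
Next,
\[
1+y_j=1-\cos\frac{\pi(N-2j)}N\ge\frac{2(N-2j)^2}{N^2},
\]
and the numbers $N-2j$ are distinct odd integers.
Hence
\[
\frac{f_-}H\le\sum_{j=0}^{N-1}e^{-\delta x^2(N-2j)^2/N^2}\le2\sum_{l\ge1}e^{-Abl/2}\le4e^{-Ab/2}.
\]
By \eqref{eq:mu}, $\log(f_*/H)$ equals $-Ab/4$ at $\Delta$.
Its derivative on the interval is $\Delta(1-2^{-1/2}+O(\delta))$, which is at most $\Delta$ in absolute value.
So $e^{-3Ab/8}\le f_*/H\le e^{-Ab/8}$ there, and consequently
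\[
f_*/f_+\le2e^{-A/8},\qquad f_-/f_*\le4e^{-A/8}.
\]

On the interval, each component of $f_\pm$ has score $-\Delta(1+O(\delta))$, and $f_*$ has score $-\Delta(2^{-1/2}+O(\delta))$.
Everywhere, $|r_\pm(X_1)|\le\Delta(2+|G_1|)$.
Given $\iota>0$, we can therefore choose $A$ and $\delta_0$ so that
\begin{equation}\label{eq:scores}
\|r_+(X_1)+\Delta\|_{L^2}\le\iota\Delta,\qquad
\|r_-(X_1)+\Delta/\sqrt2\|_{L^2}\le\iota\Delta .
\end{equation}
By symmetry, $\E\,\partial_{x_1'}K(X,X')=0$.
So \eqref{eq:gap} is at least $\Delta^2(1/(2e)-O(\iota))$, which exceeds $\Delta^2/6$ for a small absolute $\iota$.
Now \eqref{eq:lecam} gives the theorem.
\end{proof}

The same pair applies to the adversarial loss of \cite{source}, which is $\sup_{f\in\mathcal F}\E_p[f^\T s_q+\nabla\cdot f]$.
Let $\tau=0$.
Suppose that $\mathcal F$ contains the constant field $-e_1$, and that its members satisfy $|f|\le1$ and $|\nabla\cdot f|\le\Delta/10$.
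By \eqref{eq:scores}, the loss is at least $(1-\iota)\Delta$ for $q_+$ and at most $(2^{-1/2}+\iota+1/10)\Delta+1$ for $q_-$.
Since $\Delta\ge\delta_0^{-1/2}$, the gap is at least $\Delta/6$ when $\iota$ and $\delta_0$ are small.
So, after decreasing $c$, this loss cannot be estimated with error below $\Delta/16$ in the range of Theorem~\ref{thm:lower}.

We next remove the lower bound on the weights.
As in \cite{source}, a VAE target is the law of $\mathbf D(\xi)+G$, where the latent variable $\xi$ and the noise $G$ are independent standard Gaussians.

\begin{theorem}\label{thm:exp}
In the definition of $\gR$, replace $\gQ$ by either of the following classes:
\begin{itemize}
\item mixtures of two Gaussians with identity covariance, means of norm at most $\Delta$, and arbitrary weights;
\item VAE targets with one latent variable and a $1$-Lipschitz decoder bounded in norm by $\Delta$.
\end{itemize}
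If $\Delta\ge\sqrt d$ exceeds an absolute constant, $\sigma\ge\max\{1,\tau\sqrt d\}$ and $m\le e^{\Delta^2/32}/4$, then $\gR(n,m)\ge1/64$ for every $n$.
\end{theorem}

\begin{proof}
Use the source $p_0$, let $q_+=\gN(0,I)$, and let $q_-$ be the law of $Ye_1+G$.
For the first class, let $Y=\Delta/4$ with probability $e^{-\Delta^2/32}$ and $Y=0$ otherwise.
For the second, let $Y=\min\{(\xi-\Delta/4)_+,\Delta/4\}$.
In both cases, for large $\Delta$,
\[
0\le Y\le\Delta/4,\qquad\Prob(Y\ne0)\le e^{-\Delta^2/32},\qquad\Prob(Y=\Delta/4)\ge e^{-\Delta^2/7}.
\]
The $m$-fold products are therefore within $1/4$ in total variation.

We have $r_+(x)=-x$, and $r_-(x)+x$ is the mean of $Y$ after its law is reweighted by $e^{xY-Y^2/2}$.
Let $|x-\Delta|\le\sqrt\Delta$ and $\Delta\to\infty$.
Before normalization, the point $\Delta/4$ has mass at least $e^{(7/32-1/7-o(1))\Delta^2}$, and $[0,\Delta/16]$ has mass at most $e^{(1/16+o(1))\Delta^2}$.
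Since $7/32-1/7>1/16$, we get $|r_-(x)|\le(15/16+o(1))\Delta$.
Values of $X_1$ or $X_1'$ outside this interval contribute $o(\Delta^2)$ to \eqref{eq:gap}, and its last term is $O(\Delta)$.
So the gap is at least $(31/(256e)-o(1))\Delta^2\ge\Delta^2/24$, and \eqref{eq:lecam} completes the proof.
\end{proof}

\subsection{Stability of mixture components}\label{sec:stable}

For $q,q'\in\gQ$, list their $2k$ atoms together.
Give the atoms of $q$ the coefficients $w_j$ and the atoms of $q'$ the coefficients $-w_j'$.
Let $c(J)$ be the sum of the coefficients over a set $J$ of indices.

\begin{proposition}\label{prop:stable}
Let $V$ be a nonzero subspace, let $0<\eta\le1$, and let $J$ be $\eta$-isolated for $\rho_V$. Then
\begin{equation}\label{eq:global}
|c(J)|\le C\eta^{-(4k-2)}\|q-q'\|_V .
\end{equation}
If two atoms of $q$ are at $\rho_V$-distance at least $\beta\in(0,1]$, then
\begin{equation}\label{eq:local}
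|c(J)|\le C_\beta\,\eta^{-(4k-6)}\|q-q'\|_V .
\end{equation}
The constants depend only on $k,w,\kappa$ and, in \eqref{eq:local}, on $\beta$.
\end{proposition}

We first prove three univariate lemmas.
In them,
\[
f=\sum_{j=1}^Nc_j\phi_{\mu_j,v_j},\qquad c_j,\mu_j\in\R,\quad1\le v_j\le\kappa+1,
\]
and $f_J$ is the partial sum over $J$.
Distances between the atoms $(\mu_j,v_j)$ are measured by $\rho$.
Constants depend only on $N$ and $\kappa$ unless indicated.
Put
\[
P_j(t)=(\mu_j-\mu_1)t+\tfrac12(v_j-v_1)t^2,\qquad
F=\sum_jc_je^{P_j},\qquad
[F]=\max_{0\le l\le2N-2}|F^{(l)}(0)| .
\]
The Fourier transform of $f(\cdot+\mu_1)$ at $t\in\R$ is $e^{-v_1t^2/2}F(it)$.

\begin{lemma}\label{lem:compact}
If the atoms have diameter at most $1/2$, then $C^{-1}[F]\le\|f\|_\infty\le C[F]$.
Moreover, take a sequence of such sums with $\|f\|_\infty\le1$ and diameters tending to zero.
Along a subsequence, $f(\cdot+\mu_1)$ converges uniformly to a polynomial times $\phi_{0,v}$, where $v=\lim v_1$.
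\end{lemma}

\begin{proof}
For a polynomial $Q$, the operator $\partial-P_j'$ maps $Qe^{P_j}$ to $Q'e^{P_j}$.
On a term $Qe^{P_i}$ with $i\ne j$, it raises the degree of $Q$ by at most one.
Hence, as in \cite{liumoitra},
\[
(\partial-P_N')^{2^{N-1}}\cdots(\partial-P_2')^2(\partial-P_1')F=0 .
\]
Let $M=2^N-1$, and let $y_l$ be the result of applying the first $l$ of these $M$ factors to $F$.
Then $y_0=F$, $y_M=0$, and $y_l'=P_{j(l)}'y_l+y_{l+1}$ for suitable indices $j(l)$.
Put $y=(y_0,\dots,y_{M-1})$.
Since $|P_j'(t)|\le1/2+|t|/4$, Gr\"onwall's inequality along rays gives
\begin{equation}\label{eq:growth}
|y(t)|\le|y(0)|\,e^{2|t|+|t|^2/8},\qquad t\in\mathbb C .
\end{equation}
If $y(0)=0$, then $F$ and $f$ vanish.

Take any sequence of sums with $|y(0)|=1$.
By Montel's theorem, there is a subsequence along which $v_1$ and all $P_j$ converge and $y$ converges locally uniformly.
The limit $F_\infty$ of $F$ is not identically zero, since otherwise the recursion would force the limit of $y$ to vanish.
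By \eqref{eq:growth} and Fourier inversion, $f(\cdot+\mu_1)$ converges uniformly to a nonzero function $f_\infty$ with Fourier transform $e^{-vt^2/2}F_\infty(it)$.
By Cauchy's estimates this transform is a Schwartz function, and so is $f_\infty$.

By (F1), $f_\infty$ has at most $2N-2$ sign changes.
So there is a polynomial $Q$ of degree at most $2N-2$ with $Qf_\infty\ge0$ and $\int Qf_\infty>0$.
Some moment of $f_\infty$ of order at most $2N-2$ is therefore nonzero, which means that $[F_\infty]>0$.
Thus every sequence with $|y(0)|=1$ has a subsequence along which $[F]$ and $\|f\|_\infty$ have finite positive limits.
By homogeneity, both quantities are comparable to $|y(0)|$.
This proves the first claim.

In the second claim, $|y(0)|$ is therefore bounded, and we can pass to the limit in the same way.
All $P_j$ tend to zero, so $F_\infty^{(M)}=0$.
Hence $F_\infty$ is a polynomial, and $f_\infty$ is a polynomial times $\phi_{0,v}$.
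\end{proof}

\begin{lemma}\label{lem:split}
If $J$ is $r$-isolated, then $\|f_J\|_\infty\le C_r\|f\|_\infty$, whatever the diameter of the atoms.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $J$ fixed, $f_J\ne0$ and $\|f\|_\infty/\|f_J\|_\infty\to0$.
Pass to a subsequence along which all $v_j$ converge and all $\mu_i-\mu_j$ converge in $[-\infty,\infty]$.
Call two indices equivalent if the distance between their atoms tends to zero.
Then $J$ is a union of equivalence classes.
Normalize so that the largest $\|f_U\|_\infty$ over classes $U$ is $1$.
We may assume that it is attained at a fixed class $U_0$ and, by translation, that one mean in $U_0$ is zero.
Since $\|f_J\|_\infty\le N$, we have $\|f\|_\infty\to0$.

Apply Lemma~\ref{lem:compact} to each class.
Along a subsequence, $f_U$ tends pointwise to zero if its means escape to infinity.
Otherwise it tends uniformly to $Q_U\phi_{\mu_U,v_U}$ for a polynomial $Q_U$.
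The pairs $(\mu_U,v_U)$ are distinct, $Q_{U_0}\ne0$, and $\sum_UQ_U\phi_{\mu_U,v_U}=0$.
This is impossible.
Among the nonzero terms, the one with the largest variance, and then the largest mean, dominates as $x\to+\infty$.
\end{proof}

\begin{lemma}\label{lem:mass}
If the atoms have diameter at most $1/2$ and $J$ is $\eta$-isolated with $0<\eta\le1$, then
$|c(J)|\le C\eta^{-(2N-2)}\|f\|_\infty$.
\end{lemma}

\begin{proof}
We use induction on $N$.
If $J$ is empty or contains every index, then $|c(J)|\le|F(0)|$ and Lemma~\ref{lem:compact} applies.
This covers $N=1$.

Otherwise the diameter $r$ satisfies $\eta\le r\le1/2$.
Put $\lambda=1/(2r)\ge1$.
Let $\tilde f$ have the same coefficients as $f$ and the atoms
\[
\bigl(\lambda(\mu_j-\mu_1),\ 2+\lambda^2(v_j-v_1)\bigr).
\]
All distances are multiplied by $\lambda$, the new diameter is $1/2$, and the new variances lie in $[7/4,9/4]$.
The function associated with $\tilde f$ is $F(\lambda t)$.
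So Lemma~\ref{lem:compact} gives $\|\tilde f\|_\infty\le C\lambda^{2N-2}\|f\|_\infty$.

Each $(2N)^{-1}$-group $U$ of the new atoms has diameter less than $1/2$, and hence fewer than $N$ members.
The set $J\cap U$ is $\lambda\eta$-isolated in $U$, and $\lambda\eta\le1$.
By induction and Lemma~\ref{lem:split},
\[
|c(J\cap U)|\le C(\lambda\eta)^{-(2N-2)}\|\tilde f_U\|_\infty\le C\eta^{-(2N-2)}\|f\|_\infty .
\]
Summing over $U$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We first find a unit vector $\omega\in V$ such that projection onto $\omega$ shrinks each $\rho_V$-distance among the $2k$ atoms by at most a constant factor.
If all distances vanish, any $\omega$ will do.
Otherwise choose a maximizing direction for each pair at positive distance, and let $W\subseteq V$ be the span of these directions.
Then $\dim W\le\binom{2k}2$.
For each such pair, the quartic form
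\[
\omega\mapsto\frac{(\omega^\T(\mu-\mu'))^4+(\omega^\T(\Sigma-\Sigma')\omega)^2}{\rho_V(\theta,\theta')^4}
\]
has maximum between $1$ and $2$ on the unit sphere of $W$.
A product of nonzero polynomials is nonzero.
So, by compactness, the maximum of the product of these forms is bounded below in terms of $k$.
At a maximizer $\omega$, every factor is bounded below.
Thus each projected distance is at least $a_k$ times the $\rho_V$-distance, for some $a_k\in(0,1]$.

Project $q-q'$ onto $\omega$ and convolve with $\phi$, which does not change the projected distances.
The result is a sum $f$ of $2k$ Gaussians with variances in $[2,\kappa+1]$.
Integration by parts gives
\[
\|f\|_\infty\le\|\phi'\|_1\,\|q-q'\|_V\le\|q-q'\|_V .
\]
The set $J$ is $a_k\eta$-isolated among the atoms of $f$.

Consider the $r$-groups $U$ of these atoms for $r=a_k\beta/(4k)$, taking $\beta=1$ when proving \eqref{eq:global}.
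They have diameter less than $a_k\beta/2$.
Lemmas~\ref{lem:split} and~\ref{lem:mass} give
\begin{equation}\label{eq:groups}
|c(J\cap U)|\le C_\beta\,\eta^{-(2|U|-2)}\|f\|_\infty,\qquad|c(U)|\le C_\beta\|f\|_\infty .
\end{equation}
Summing the first bound over $U$ proves \eqref{eq:global}.

For \eqref{eq:local}, we may assume that $C_\beta\|f\|_\infty<w$, because $|c(J)|\le1$ in any case.
The second bound in \eqref{eq:groups} then shows that every group contains atoms of both mixtures.
The two separated atoms of $q$ lie in different groups.
Hence $|U|\le2k-2$ for every $U$, and the first bound gives \eqref{eq:local}.
\end{proof}

\subsection{Convergence of the empirical estimate}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C=C(k,w,\kappa,\varepsilon)$ with the following property.
Under Assumption~\ref{ass}, if $\sigma\ge1$, $n\ge C$ and
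\[
m\ge C\bigl(\Lambda^{4k-6}+d\,\Lambda^{2k-3}\bigr),
\]
then the estimator \eqref{eq:est} satisfies $\E|\widehat\ermS-\ermS(p,q)|\le\varepsilon\Delta^2$ for all $p\in\gP_\tau$ and $q\in\gQ$.
\end{theorem}

If all components of the target nearly coincide, their scores nearly agree and the responsibilities do not matter.
Otherwise \eqref{eq:local} applies, and we estimate each log-likelihood to within $o(b)$.
The term $\Lambda^{4k-6}$ pays for the refit, and the term $d\Lambda^{2k-3}$ pays for the quadratic remainder left by the pilot.

\begin{proof}
\emph{Step 1: reduction to the score.}
Put $e(x)=|\hat s(x)-s_q(x)|$.
Both fields are bounded by $|x|+\Delta$, so
\[
|u_{\hat s}-u_{s_q}|(x,x')\le e(x)(|x'|+\Delta+1)+e(x')(|x|+\Delta+1).
\]
The field $\hat s$ is independent of the source sample.
By \eqref{eq:second}, the U-statistic with the true score has variance at most $C\Delta^4/n$.
Hence, for an independent $X\sim p$,
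\[
\E|\widehat\ermS-\ermS(p,q)|\le C\Delta\,\E e(X)+C\Delta^2n^{-1/2}.
\]

Let $D=4k-6$.
Consider any sequence of problems $(d,\Delta,\tau,m,p,q)$, with $k,w,\kappa$ fixed, along which
\[
\Gamma=\frac m{\Lambda^D+d\Lambda^{D/2}}\to\infty .
\]
It suffices to show that $\E e(X)=o(\Delta)$ along a subsequence.
The variable $e(X)/\Delta$ is bounded in $L^2$, so we need only prove $e(X)=o_P(\Delta)$.
From now on everything is evaluated at $x=X$, and $|X|=O_P(\Delta)$.
Write $h_j=h(\theta_j)$ and $\ell_j=\ell(\theta_j)$.

The subspace $V$ is independent of the second half of the target sample.
So (F2) and the definition of a fit give
\begin{equation}\label{eq:fits}
\|\bar q-q\|_{\R^d}=O_P\bigl(\sqrt{d/m}\bigr),\qquad\|\hat q-q\|_V=O_P\bigl(1/\sqrt m\bigr).
\end{equation}
After passing to a subsequence, the $\rho$-diameter of the atoms of $q$ either tends to zero or stays above $2\beta$ for some fixed $\beta\in(0,1]$.

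\emph{Step 2: vanishing diameter.}
Fix $\eta\in(0,1]$ and apply \eqref{eq:global} to $q$ and $\bar q$.
Since $d/m\to0$, with probability tending to one every $\eta$-group has $|c(J)|<w$, and so contains atoms of both mixtures.
As $\eta$ is arbitrary and the diameter vanishes, every pilot atom is within $o_P(1)$ of every true atom.
By \eqref{eq:lip}, $|\bar h_a-h_j|=o_P(\Delta)$ for all $a$ and $j$.
Now $-\hat s(X)$ is a convex combination of the $\bar h_a$, and $-s_q(X)$ is one of the $h_j$.
Hence $e(X)=o_P(\Delta)$.
In the remaining steps the diameter is at least $2\beta$.

\emph{Step 3: matching the atoms.}
Put $\eta=(\sqrt\Gamma/m)^{1/(2D)}$ and $\eta_0=d^{1/(2D)}\eta$.
Then
\[
\eta^D\sqrt m=\eta_0^D\sqrt{m/d}=\Gamma^{1/4}\to\infty .
\]
Also $(\Lambda\eta^2)^D$ and $(\Lambda\eta_0^4)^{D/2}$ are at most $\Gamma^{-1/2}$.
Hence
\begin{equation}\label{eq:scales}
\eta\le\eta_0\to0,\qquad\Delta^2\eta^2=o(b),\qquad\Delta^2\eta_0^4=o(b).
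\end{equation}
The rest of this step holds with probability tending to one.

Apply \eqref{eq:local} and \eqref{eq:fits} to the $\eta_0$-groups of $q$ and $\bar q$.
Each group contains atoms of both mixtures, so every true atom has a pilot atom within $\rho$-distance $2k\eta_0$.
Since $\rho_V=\rho$ on pilot pairs, the $\rho_V$-diameter of the true atoms is at least $2\beta-8k\eta_0\ge\beta$.

We can therefore apply \eqref{eq:local} to $q$ and $\hat q$ on $V$.
From now on, a group means an $\eta$-group of their atoms for $\rho_V$.
The true and fitted weights of each group differ by $o_P(1)$.
So each group contains atoms of both mixtures, and the ratio of its two weights is $1+o_P(1)$.

Let $\hat\theta_i$ and $\theta_j$ lie in the same group, so that $\rho_V(\hat\theta_i,\theta_j)\le2k\eta$.
Choose $a'$ with $\rho(\theta_j,\bar\theta_{a'})\le2k\eta_0$.
By the definition of $a(i)$,
\[
\rho_V(\hat\theta_i,\bar\theta_{a(i)})\le\rho_V(\hat\theta_i,\bar\theta_{a'})\le4k\eta_0 .
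\]
So $\rho(\bar\theta_{a(i)},\bar\theta_{a'})=\rho_V(\bar\theta_{a(i)},\bar\theta_{a'})\le8k\eta_0$, and
\begin{equation}\label{eq:match}
\rho(\theta_j,\bar\theta_{a(i)})\le10k\eta_0 .
\end{equation}

\emph{Step 4: the log-likelihoods.}
Consider the pairs $(a,j)$ with $\rho(\theta_j,\bar\theta_a)\le10k\eta_0$.
There are at most $k^2$ of them, and they are determined by the pilot, which is independent of $g$.
For such a pair, put $B=\bar\Sigma_a^{-1/2}\Sigma_j\bar\Sigma_a^{-1/2}-I$.
Its operator norm is $O(\eta_0^2)$.
Completing the square in \eqref{eq:lin} gives
\[
2\bigl(L_a(\theta_j)-\ell_j\bigr)
=(\bar h_a-h_j)^\T\Sigma_j(\bar h_a-h_j)+\bigl[\log\det(I+B)-\tr B\bigr]+\bigl[\tr B-g^\T Bg\bigr].
\]
The first term is $O_P(\eta_0^2+\Delta^2\eta_0^4)$ by \eqref{eq:lip}.
The second is $O(d\eta_0^4)$.
Given the pilot, the third has mean zero and variance at most $2\tr(B^2)=O(d\eta_0^4)$.
Since $d\le\Delta^2$ and $b\ge1$, all three terms are $o_P(b)$ by \eqref{eq:scales}.

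The vectors $\bar h_a$ and $g_a$ lie in $V$ and have norm $O_P(\Delta)$.
So for $\hat\theta_i$ and $\theta_j$ in the same group,
\[
|L_a(\hat\theta_i)-L_a(\theta_j)|=O_P(\Delta\eta+\Delta^2\eta^2)=o_P(b).
\]
Combine these bounds with \eqref{eq:match} and \eqref{eq:lip}.
There is a deterministic sequence $\iota\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:close}
|\hat\ell_i-\ell_j|\le\iota b,\qquad|\bar h_{a(i)}-h_j|\le\iota\Delta
\end{equation}
whenever $\hat\theta_i$ and $\theta_j$ lie in the same group.

\emph{Step 5: the responsibilities.}
After passing to a further subsequence, $b$ is bounded or $b\to\infty$.

Suppose that $b$ is bounded.
By \eqref{eq:close}, all true and estimated log-likelihoods in a group agree to within $o_P(1)$.
The two weights of the group have ratio $1+o_P(1)$, so its total true and estimated responsibilities differ by $o_P(1)$.
The vectors $h_j$ and $\bar h_{a(i)}$ in a group agree to within $2\iota\Delta$ and have norm $O_P(\Delta)$.
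By \eqref{eq:score}, $e(X)=o_P(\Delta)$.

Suppose that $b\to\infty$, so that eventually $b=\tau\Delta$.
We claim that for all $\alpha,\zeta>0$ and all $j,j'$,
\begin{equation}\label{eq:anti}
\Prob\bigl\{|\ell_j-\ell_{j'}|\le\alpha b,\ |h_j-h_{j'}|>\zeta\Delta\bigr\}\le C(\alpha/\zeta)^{2/5}.
\end{equation}
To see this, write $X=Z+\tau G$ and condition on $Z$.
Then $P(G)=\ell_j-\ell_{j'}$ is a polynomial of degree at most two, with gradient $\tau(h_{j'}-h_j)$.
Let $\nu^2=\E P(G)^2$.
If $\nu=0$, the event is empty.
Otherwise the Hermite expansion of $P$ gives $\E|\nabla P|^2\le2\nu^2$.
By Markov's inequality and (F3), the conditional probability is at most
\[
\min\bigl\{2\nu^2/(\zeta b)^2,\ C(\alpha b/\nu)^{1/2}\bigr\}.
\]
Taking the geometric mean with weights $1/5$ and $4/5$ proves \eqref{eq:anti}.

Fix $\alpha$ and $\zeta$.
Let $j_*$ maximize $\ell_j$, and call a true atom \emph{low} if $\ell_j<\ell_{j_*}-\alpha b$.
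The low atoms have total responsibility at most $e^{-\alpha b}/w$.
By \eqref{eq:close}, the fitted atoms that share a group with a low atom have total estimated responsibility at most $e^{-(\alpha-2\iota)b}/w$.
Both bounds tend to zero.

Outside an event of probability at most $Ck^2(\alpha/\zeta)^{2/5}$, every true atom that is not low satisfies $|h_j-h_{j_*}|\le\zeta\Delta$.
Every remaining fitted atom shares a group with such an atom, so it satisfies $|\bar h_{a(i)}-h_{j_*}|\le(\zeta+\iota)\Delta$.
Therefore
\[
\limsup\ \Prob\{e(X)>3\zeta\Delta\}\le Ck^2(\alpha/\zeta)^{2/5}.
\]
Letting $\alpha\to0$ for each fixed $\zeta$ gives $e(X)=o_P(\Delta)$.
\end{proof}

Let $m^*(\varepsilon)$ be the least $m\ge1$ such that $\gR(n,m)\le\varepsilon$ for some $n$.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, let $\sigma\ge\max\{1,\tau\sqrt d\}$ and $0<\varepsilon<1/16$.
If $k\ge3$, or if $k=2$ and $d\le\Lambda$, then
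\[
m^*(\varepsilon)\asymp\left(\frac{\Delta^2}{\max\{1,\tau\Delta\}}\right)^{4k-6},
\]
with constants that depend only on $k,w,\kappa,\varepsilon$.
In particular, let $\Delta=\sigma=\sqrt d$.
Then $m^*(\varepsilon)\asymp d^{4k-6}$ for $\tau=0$ and $k\ge2$, and $m^*(\varepsilon)\asymp d^{2k-3}$ for $\tau=1$ and $k\ge3$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound.
Since $d\le\Delta^2\le\Lambda^2$, we have $d\le\Lambda^{2k-3}$ in both cases.
So the first term in Theorem~\ref{thm:upper} dominates.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The results quantify the cost of each target model in \cite{source}.
Take $\Delta=\sigma=\sqrt d$, $\tau=0$ and a small fixed normalized error.
For a single well-conditioned Gaussian, $O(d)$ target samples suffice, because Step 2 in the proof of Theorem~\ref{thm:upper} uses only $d/m\to0$.
For $k\ge2$ components satisfying Assumption~\ref{ass}, the number is $\Theta(d^{4k-6})$, so each further component costs a factor of order $d^4$.
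For unrestricted weights or a VAE, it is at least $e^{d/32}/4$ when $d$ is large.
MMD with the same kernel can be estimated to constant accuracy from $O(1)$ samples in all of these cases \cite{gretton}.

Theorem~\ref{thm:lower} also limits any uniform version of the rate in \cite{source}.
Under its assumptions, a bound $\gR(n,m)\le C_0(n^{-1/2}+m^{-1/2})$ that holds for all $n$ and $m$ must have $C_0$ of order at least $\Lambda^{2k-3}$, for fixed $k$ and large $\Lambda$.
The empirical advantage reported there for scarce target data therefore cannot be explained by a better worst-case estimate of the population loss, even when the mixture model is correct.

Our analysis has several limitations.
The hard instances have a large domain shift and, for $k\ge3$, overlapping components, and nearly aligned domains may be much easier.
The constants are not optimized, so we draw no numerical conclusion at $d=256$.
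The constant in Theorem~\ref{thm:upper} comes from compactness, and we do not determine its dependence on $\varepsilon$ or $k$.
We make no claim that the estimator is computationally efficient, or that a maximum likelihood plug-in matches it.
For $k=2$ and $d>\Lambda$, our bounds are of order $\Lambda^2$ and $d\Lambda$, and closing this gap remains open.

In summary, for well-conditioned mixtures with weights bounded below and a fixed number $k\ge3$ of components, the worst-case target sample size for KSD is of order $\Lambda^{4k-6}$ under the conditions of Corollary~\ref{cor:main}.
It is set by the distance over which the fitted score must be extrapolated, and it can far exceed the sample size needed to learn the target distribution itself.

\end{document}
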